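\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\CAT}{\textup{CAT}}
\DeclareMathOperator{\Fix}{\mathcal{F}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Lk}{Lk}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Strong convergence in buildings and polygonal complexes]
{Strong convergence of metrically nonspreading iterations
in buildings and polygonal complexes}
\author{Claude}
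\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In an Hadamard space, the iterates of a metrically nonspreading mapping
with a fixed point are $\Delta$-convergent. We prove that they converge
strongly if the space is finite dimensional and its geodesics, in a uniform
sense, do not branch in connected families. Local compactness is not assumed.
This gives strong convergence in every complete Euclidean building, and a
local version gives it in the Davis realization of every building of finite
rank. In these spaces the proximal point algorithm with nonsummable step sizes,
gradient flows of convex functions, and cyclic projections also converge
strongly whenever a solution exists. For $\CAT(0)$ polygonal complexes with
finitely many shapes, we show that the iterates always converge strongly
if and only if no vertex link contains a $\pi$-convex ray.
\end{abstract}
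\maketitle

\section{Introduction}
\label{sec:intro}

The basic iterative methods of convex analysis converge, in general, only
weakly. In Hilbert space, strong convergence can fail for the iterates of a
firmly nonexpansive mapping~\cite{GL}, for the gradient flow of a convex
function~\cite{Baillon}, for the proximal point algorithm~\cite{Guler}, and
for alternating projections~\cite{Hundal}. In Hadamard spaces the role of weak
convergence is played by $\Delta$-convergence, and the weak convergence
theorems were extended to this setting in~\cite{ALL, Bacak13, BSS, KR};
see~\cite{CK} for recent results.

Following Kohsaka~\cite{Kohsaka}, we call a mapping $T$ of a metric space
$(X,d)$ into itself metrically nonspreading if
\begin{equation}\label{eq:mn}
 2d(Tx,Ty)^2 \leq d(Tx,y)^2 + d(Ty,x)^2
\end{equation}
for all $x,y\in X$. It is firmly metrically nonspreading if~\eqref{eq:mn}
remains true with $d(Tx,x)^2+d(Ty,y)^2$ added to the left hand side.
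The first class contains discontinuous mappings. In an Hadamard space, the
second contains metric projections, proximity mappings, and resolvents of
monotone operators. A Mann sequence of $T$ is a sequence satisfying
\begin{equation}\label{eq:Mann}
 x_{n+1}=(1-\alpha_n)x_n\oplus \alpha_n Tx_n, \qquad \alpha_n\in(0,1].
\end{equation}
Our starting point is the following result.

\begin{theorem}[{\cite[Theorems~4.8 and~5.3]{Kohsaka}}]\label{thm:Kohsaka}
 Let $T$ be a metrically nonspreading self-mapping of an Hadamard space $X$
 which has a fixed point, and let $\{x_n\}$ be a Mann sequence of $T$.
 If $\alpha_n=1$ for all $n$, or if $\inf_n\alpha_n(1-\alpha_n)>0$, then
 $\{x_n\}$ is $\Delta$-convergent to a fixed point of $T$.
\end{theorem}

For which spaces $X$ is the convergence always strong, that is, convergence in
the metric? This is clear if $X$ is locally compact, and elementary if $X$ is an
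$\R$-tree. The other strong convergence theorems known to us either impose
compactness, regularity, or uniform convexity on the problem, as
in~\cite{Bacak13, BSS, LNS}, or modify the iteration, as in~\cite{Sipos}.

A Hilbert space is locally compact exactly when it is finite dimensional. For
Hadamard spaces the two properties separate. The Bruhat--Tits building of
$\mathrm{SL}_n$ over $\mathbb C(\!(t)\!)$, a finite product of infinitely
branching trees, and an asymptotic cone of a symmetric space of noncompact type
are finite dimensional but not locally compact. Proximal methods on closely
related spaces are used to compute noncommutative ranks~\cite{HH}. We show that
strong convergence holds in all buildings of finite rank, however thick they are.

\begin{theorem}\label{thm:main}
 Let $X$ be one of the following spaces.
 \begin{enumerate}
  \item[(i)] A finite dimensional Hadamard space with disconnected branching;
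  \item[(ii)] a complete Euclidean building, discrete or not;
  \item[(iii)] the Davis realization of a building of finite rank.
 \end{enumerate}
 Then the convergence in Theorem~\ref{thm:Kohsaka} is strong.
\end{theorem}

Disconnected branching is defined in Section~\ref{sec:examples}. It is a uniform
way of saying that the extensions of a geodesic segment by a given length form
a totally disconnected set. Hilbert spaces have this property, so finite
dimensionality cannot be dropped from~(i). The branching condition cannot be
dropped either, even in dimension two. For polygonal complexes we determine the
obstruction exactly. A $\pi$-convex ray in a metric graph $\Sigma$ is a mapping
$P\colon[0,\infty)\to\Sigma$ such that
\[
 \min\{\pi, d_\Sigma(P(s),P(t))\}=\min\{\pi,\abs{s-t}\}
\]
for all $s,t\geq 0$.

\begin{theorem}\label{thm:two}
 Let $X$ be a $\CAT(0)$ polyhedral complex of dimension at most two which is
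 piecewise Euclidean or piecewise hyperbolic and has finitely many shapes.
 Then the following are equivalent.
 \begin{enumerate}
  \item[(i)] The convergence in Theorem~\ref{thm:Kohsaka} is always strong;
  \item[(ii)] $\{(\Prox_f)^nx\}$ converges strongly for each $x\in X$ and each
  Lipschitz convex function $f$ on $X$ with a minimizer;
  \item[(iii)] no vertex link of $X$ contains a $\pi$-convex ray.
 \end{enumerate}
\end{theorem}

For a square complex,~(iii) says that no vertex link contains an infinite induced
path. We do not obtain a necessary and sufficient condition in higher dimensions.

The usual proofs of $\Delta$-convergence use the fact that the distance from
$x_n$ to a fixed point does not increase. This is not enough for
Theorem~\ref{thm:main}; see Remark~\ref{rem:Fejer}. We use instead all
approximate fixed points, regarded as a convex subset of an ultrapower, a device
which goes back to Maurey~\cite{Maurey}. If the ultrapower is chosen so that this
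set has the largest possible dimension, then a topological argument shows that
the geodesics from one of its points to the $x_n$ have asymptotically a common
initial segment. That argument adapts the geodesic extension property of top
dimensional cycles; see~\cite[Section~3]{BKS} and~\cite[Proposition~II.5.12]{BH}.
Theorem~\ref{thm:two} rests on a maximum principle which follows
from~\eqref{eq:mn}.

Section~\ref{sec:examples} treats the geometry of buildings, and
Section~\ref{sec:admissible} proves an abstract convergence theorem.
Theorems~\ref{thm:main} and~\ref{thm:two} are proved in Section~\ref{sec:Mann}.
Section~\ref{sec:app} contains applications to monotone operators and convex
functions.

\section{Preliminaries}
\label{sec:pre}

Our references for Hadamard spaces, that is, complete $\CAT(0)$ spaces,
are~\cite{Bacak14, BH}. In what follows $X$ is an Hadamard space, $\N$ is the
set of positive integers, and $\Fix(T)$ is the fixed point set of $T$.
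We write $[x,y]$ for the segment from $x$ to $y$, and $(1-t)x\oplus ty$ for its
point at distance $td(x,y)$ from $x$. We have
\begin{equation}\label{eq:CAT}
 d\bigl(z,(1-t)x\oplus ty\bigr)^2
 \leq (1-t)d(z,x)^2+td(z,y)^2-t(1-t)d(x,y)^2
\end{equation}
and, for the Alexandrov angle at a point $p\neq x,y$,
\begin{equation}\label{eq:cosine}
 d(x,y)^2\geq d(p,x)^2+d(p,y)^2-2d(p,x)d(p,y)\cos\angle_p(x,y).
\end{equation}
The metric projection $P_C$ onto a nonempty closed convex set $C$ is
nonexpansive. Products carry the $\ell^2$ product metric. A space is proper
if its closed balls are compact.

For a bounded sequence $\{x_n\}$, the function $\limsup_n d(\,\cdot\,,x_n)$ has
a unique minimizer, the asymptotic center. The sequence is $\Delta$-convergent to
$p$ if $p$ is the asymptotic center of each of its subsequences.

Let $f\colon X\to(-\infty,\infty]$ be proper, lower semicontinuous, and convex.
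The minimizer $u=\Prox_fx$ of $f+\frac12d(\,\cdot\,,x)^2$ satisfies
\begin{equation}\label{eq:prox}
 d(u,y)^2+d(u,x)^2\leq d(x,y)^2+2\bigl(f(y)-f(u)\bigr)
\end{equation}
for all $y\in X$; see~\cite[Section~2.2]{Bacak14}. The mappings $\Prox_f$ and
$P_C$ are firmly metrically nonspreading, and every firmly metrically
nonspreading mapping of $X$ is nonexpansive~\cite[Section~3]{Kohsaka}.

Let $\U$ be an ultrafilter on a countable set. The ultrapower $X_\U$ consists of
the bounded families $(a_i)$ in $X$, with the distance $\lim_\U d(a_i,b_i)$,
where families at distance zero are identified. It is an Hadamard space which
contains $X$ as the set of constant families, and $(1-t)a\oplus tb$ is represented
by $((1-t)a_i\oplus tb_i)$; see~\cite[Corollary~II.3.10]{BH}.

For a nonempty subset $A$ of an Hadamard space, $\dim A$ denotes the supremum of
the covering dimensions of its compact subsets. By a theorem of
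Kleiner~\cite[Theorem~A]{Kleiner}, $\dim X$ equals the geometric dimension of
$X$. The latter is defined inductively: it is zero for a discrete space, and
otherwise it is one plus the supremum of the geometric dimensions of the spaces
of directions.

\begin{lemma}\label{lem:dim}
 If $k\in\N$ and $\dim X\leq k$, then $\dim X_\U\leq k$.
\end{lemma}

\begin{proof}
 This is known; we recall the reason. By~\cite[Theorem~1.3]{CL}, we have
 $\dim X\leq k$ if and only if each bounded set $A\subset X$ lies in a closed
 ball of radius $\sqrt{k/(2k+2)}\,\diam A$. For finite sets this property passes
 to $X_\U$. It then holds for all bounded sets, because a family of closed balls
 in an Hadamard space with the finite intersection property has a common point.
\end{proof}

We write $\check H^*$ for \v{C}ech cohomology with integer coefficients and use
Alexandroff's theorem in the following form.

\begin{theorem}[{\cite[Chapter~VIII]{HW}}]\label{thm:Alexandroff}
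 Let $K$ be a nonempty compact metric space of finite covering dimension $e$.
 Then $\check H^{j}(K,L)=0$ for all $j>e$ and all closed sets $L\subset K$, and
 $\check H^{e}(K,L)\neq0$ for some closed set $L\subset K$.
\end{theorem}

A polyhedral complex has finitely many shapes if its cells fall into finitely
many isometry classes. The link $\Lk(p)$ of a point $p$ carries its length metric.

\begin{lemma}[{\cite[Chapters~I.7 and~II.5]{BH}}]\label{lem:complex}
 Let $X$ be a $\CAT(0)$ polyhedral complex with finitely many shapes whose cells
 have constant curvature $\kappa\in\{0,-1\}$. Then $X$ is complete. For each
 $p\in X$, the link $\Lk(p)$ is $\CAT(1)$, and for small $\rho>0$ the closed ball
 $\overline B_\rho(p)$ is naturally isometric to the closed $\rho$-ball about the
 tip of the $\kappa$-cone over $\Lk(p)$. The angle at $p$ between two directions
 is the minimum of $\pi$ and their distance in $\Lk(p)$.
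\end{lemma}

\section{Examples of spaces with disconnected branching}
\label{sec:examples}

We say that $X$ has \emph{disconnected branching} if for all $R>0$, $t\in(0,1]$,
and $\eps>0$ there exists $\delta>0$ with the following property. If
$b\in X$ and $y_0,\dots,y_N\in\overline B_R(b)$ satisfy
\begin{equation}\label{eq:chain}
 d(y_{j-1},y_j)\leq\delta
 \quad\text{and}\quad
 d\bigl((1-t)b\oplus ty_j,\,(1-t)b\oplus ty_0\bigr)\leq\delta
\end{equation}
for $j=1,\dots,N$, then $d(y_0,y_N)\leq\eps$. Here $N$ is arbitrary.

Our convergence theorems hold under either of the following conditions.
\begin{enumerate}
 \item[(S1)] $X$ is finite dimensional and has disconnected branching.
 \item[(S2)] Each $p\in X$ is the center of a closed ball of positive radius which
 is isometric to a ball about the tip of a Euclidean cone, with $p$ corresponding
 to the tip. This cone is a product $Z\times C$ of finite dimensional Hadamard
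 spaces, where $Z$ has disconnected branching and $C$ is proper.
\end{enumerate}

\begin{example}\label{expl:easy}
 Hilbert spaces, and Hadamard manifolds whose sectional curvature is bounded below,
 have disconnected branching. Condition \textup{(S1)} passes to nonempty closed
 convex subsets and to finite products.
\end{example}

\begin{proof}
 In the first two cases $\exp_b^{-1}$ is nonexpansive and $\exp_b$ is
 $L$-Lipschitz on the ball of radius $R$, where $L$ does not depend on $b$.
 Hence~\eqref{eq:chain} gives $d(y_0,y_N)\leq L\delta/t$. The assertion about
 subsets is clear. In a product, geodesics are computed coordinatewise and the
 covering dimension of compact sets is subadditive.
\end{proof}

Euclidean buildings are understood in the sense of Kleiner and
Leeb~\cite[Section~4]{KL}; see also~\cite{Parreau}. They are complete and of finite
rank, but need not be discrete or locally compact. We recall the facts which we use.

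Let $W$ be a finite reflection group on $\R^k$ with a closed fundamental chamber $D$.
A Euclidean building of type $(\R^k,W)$ is an Hadamard space $X$ equipped with
certain isometric embeddings $\R^k\to X$, called charts, whose images are called
apartments. Any two points $x,y$ lie in an apartment. If they correspond to
$u,v\in\R^k$ in a chart, then the unique point $\sigma(x,y)$ of $D\cap W(v-u)$ does
not depend on the chart. Moreover, the following hold.
\begin{enumerate}
 \item[(B1)] $\abs{\sigma(x,y)-\sigma(x,z)}\leq d(y,z)$ for all $x,y,z\in X$.
 \item[(B2)] Two nontrivial segments issuing from the same point have nontrivial
 initial subsegments which lie in a common apartment.
 \item[(B3)] The spaces of directions are spherical buildings of dimension $k-1$,
 and hence $\dim X=k$.
\end{enumerate}

\begin{example}\label{expl:Euclidean}
 Every Euclidean building satisfies \textup{(S1)}.
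\end{example}

\begin{proof}
 We first show that for each $\lambda\in D$ there exists $c>0$ such that
 \begin{equation}\label{eq:ultra}
  d(y_0,y_N)\leq \frac2c\max_{1\leq j\leq N} d(y_{j-1},y_j)
 \end{equation}
 whenever $\sigma(b,y_j)=\lambda$ for $j=0,\dots,N$. This is trivial if $\lambda=0$.
 Otherwise put $e=\lambda/\abs\lambda$, and choose $c>0$ so that distinct points of
 the finite set $We$ are at distance at least $c$.

 Suppose that $y\neq y'$ and $\sigma(b,y)=\sigma(b,y')=\lambda$. Let $q$ be the last
 common point of $[b,y]$ and $[b,y']$, and put $l=d(q,y)=d(q,y')$. Then
 $\sigma(q,y)=\sigma(q,y')=le$. By~(B2), initial parts of $[q,y]$ and $[q,y']$ lie
 in one apartment, where their directions are distinct elements of $We$. It follows
 from~\eqref{eq:cosine} that $d(y,y')\geq cl$.

 Let $\mu$ be the maximum in~\eqref{eq:ultra}. By what we have just shown,
 $[b,y_{j-1}]$ and $[b,y_j]$ agree up to the distance
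 $\max\{0,\abs\lambda-\mu/c\}$ from $b$. Hence so do $[b,y_0]$ and $[b,y_N]$, and
 this proves~\eqref{eq:ultra}.

 Now suppose that the branching condition fails for some $R$, $t$, and $\eps$.
 For each $n\in\N$ there are then $b^n\in X$ and
 $y^n_0,\dots,y^n_{N_n}\in\overline B_R(b^n)$ which satisfy~\eqref{eq:chain} with
 $\delta=1/n$, while $d(y^n_0,y^n_{N_n})>\eps$. Along a subsequence,
 $\lambda_n=\sigma(b^n,y^n_0)$ converges to some $\lambda\in D$. Since
 $\sigma(b,(1-t)b\oplus ty)=t\sigma(b,y)$, property~(B1) gives
 \[
  \abs{\sigma(b^n,y^n_j)-\lambda}\leq\eta_n,
  \qquad\text{where}\quad \eta_n=\frac1{tn}+\abs{\lambda_n-\lambda}.
 \]
 In a chart containing $b^n$ and $y^n_j$, write $y^n_j=b^n+w\sigma(b^n,y^n_j)$ with
 $w\in W$, and put $z^n_j=b^n+w\lambda$. Then $\sigma(b^n,z^n_j)=\lambda$ and
 $d(y^n_j,z^n_j)\leq\eta_n$, so that $d(z^n_{j-1},z^n_j)\leq3\eta_n$.
 By~\eqref{eq:ultra},
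 \[
  \eps<d(y^n_0,y^n_{N_n})\leq(2+6/c)\eta_n .
 \]
 The right hand side tends to zero along the subsequence, which is a contradiction.
\end{proof}

We next recall the Davis realization; see~\cite[Chapters~12 and~18]{Davis}.
Let $\mathcal C$ be the set of chambers of a building of type $(W,S)$ and of finite
rank, which means that $S$ is finite. Take a real vector space with basis
$\{e_s\}_{s\in S}$, coordinate functionals $c_s$, and the bilinear form
$\ip{e_s}{e_t}=-\cos(\pi/m_{st})$, where $(m_{st})$ is the Coxeter matrix.
If $I\subset S$ generates a finite subgroup, then this form is an inner product on
the span $V_I$ of $\{e_s\}_{s\in I}$. The Coxeter block of $I$ is the Euclidean polytope
\[
 B_I=\{z\in V_I: c_s(z)\geq0 \text{ and } \ip{z}{e_s}\leq1 \text{ for all } s\in I\}.
\]
Let $K$ be the union of these blocks, and put $I(z)=\{s\in S:\ip{z}{e_s}=1\}$ for
$z\in K$. The Davis realization is obtained from $\mathcal C\times K$ by identifying
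$(\gamma,z)$ with $(\gamma',z)$ whenever $\gamma$ and $\gamma'$ lie in the same residue
of type $I(z)$. It is a piecewise Euclidean complex with finitely many shapes, and it
is $\CAT(0)$ by~\cite[Theorem~18.3.1]{Davis}.

\begin{example}\label{expl:Davis}
 The Davis realization of a building of finite rank satisfies \textup{(S2)}.
\end{example}

\begin{proof}
 By Lemma~\ref{lem:complex}, it suffices to describe the tangent cone at the point $p$
 represented by $(\gamma,z)$. Put $I=I(z)$. Since $\ip{e_s}{e_t}\leq0$ for $s\neq t$,
 we have $c_s(z)\geq1$ for $s\in I$. Hence every block $B_J$ containing $z$ has
 $I\subset J$. The tangent cone of $B_J$ at $z$ consists of the vectors $v\in V_J$ with
 \[
  \ip{v}{e_s}\leq0\quad(s\in I),\qquad c_t(v)\geq0\quad(t\in J,\ c_t(z)=0).
 \]
 Write $v=v_1+v_2$, where $v_1\in V_I$ and $v_2$ is orthogonal to $V_I$. The first
 inequalities involve only $v_1$. The second involve only $v_2$, because $c_t(z)=0$
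 implies $t\notin I$. These splittings are compatible with the inclusions between blocks.

 Thus the tangent cone of $K$ at $z$ is a product $D_I\times C$. Here $D_I$ is a chamber
 of the finite reflection group generated by $I$, and $C$ is a finite union of polyhedral
 cones, so that $C$ is proper and finite dimensional. The tangent cone at $p$ consists of
 one copy of $D_I\times C$ for each chamber of the residue of type $I$ containing
 $\gamma$, glued along the walls of the first factor. It is therefore $Z\times C$, where
 $Z$ is the Euclidean cone over that residue, or a point if $I$ is empty. The residue is a
 spherical building, and hence $Z$ is a Euclidean building; see~\cite{ChL, KL}.
 Example~\ref{expl:Euclidean} completes the proof.
\end{proof}

\section{Strong convergence of admissible sequences}
\label{sec:admissible}

All the iterations considered in this paper fit into the following framework.
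We call $\phi\colon X\to[0,\infty]$ a \emph{residual} if the following hold.
\begin{enumerate}
 \item[(R1)] For all $R,\eps>0$ there exists $\delta>0$ such that $\phi\leq\eps$ on $[y,z]$
 whenever $d(y,z)\leq R$, $\phi(y)\leq\delta$, and $\phi(z)\leq\delta$.
 \item[(R2)] If $\{y_n\}$ is bounded and $\phi(y_n)\to0$, then $\phi$ vanishes at the
 asymptotic center of $\{y_n\}$.
\end{enumerate}
A sequence $\{x_n\}$ is \emph{admissible} for $\phi$ if the following hold.
\begin{enumerate}
 \item[(A1)] It is bounded, $\phi(x_n)\to0$, and $d(x_n,x_{n+1})\to0$.
 \item[(A2)] For all $n\in\N$ and $\eps>0$ there exists $\delta>0$ such that
 $d(x_{n+1},y)\leq d(x_n,y)+\eps$ whenever $\phi(y)\leq\delta$.
\end{enumerate}
For an ultrafilter $\U$ on a countable set, let $F_\U$ be the set of those points of $X_\U$
which have a representative $(a_i)$ with $\lim_\U\phi(a_i)=0$. By~(R1), this set is convex.

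\begin{lemma}\label{lem:Delta}
 Let $\{x_n\}$ be admissible for a residual $\phi$. Then $\{d(x_n,a)\}$ is nonincreasing for
 each $\U$ and each $a\in F_\U$, and $\{x_n\}$ is $\Delta$-convergent to a zero of $\phi$.
\end{lemma}

\begin{proof}
 The first assertion follows from~(A2). It applies in particular to the zeros of $\phi$.
 Let $p$ and $q$ be the asymptotic centers of two subsequences. They are zeros of $\phi$
 by~(R2), so that $\lim_nd(x_n,p)$ and $\lim_nd(x_n,q)$ exist. Each of these limits is at most
 the other. The uniqueness of asymptotic centers gives $p=q$.
\end{proof}

Finite dimensionality enters through the next lemma.

\begin{lemma}\label{lem:cone}
 Let $B$ be a convex subset of an Hadamard space and $A$ a nonempty subset of $B$ with
 $\dim A=\dim B<\infty$. Then for each $y\in B\setminus A$ there are distinct points
 $a,b\in A$ such that $a\in[b,y]$.
\end{lemma}

\begin{proof}
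 Put $e=\dim A$. By Theorem~\ref{thm:Alexandroff}, there are compact sets
 $L\subset K\subset A$ with $\check H^e(K,L)\neq0$. The sets
 \[
  K'=\bigcup_{b\in K}[b,y]
  \quad\text{and}\quad
  L'=\{y\}\cup\bigcup_{b\in L}[b,y]
 \]
 are compact subsets of $B$. Suppose that the conclusion fails. Then $K\cap L'=L$, and the
 strong excision theorem for compact pairs~\cite[Section~6.6]{Spanier} shows that the
 restriction $\check H^e(K\cup L',L')\to\check H^e(K,L)$ is an isomorphism. In the exact sequence
 \[
  \check H^e(K',L')\longrightarrow\check H^e(K\cup L',L')
  \longrightarrow\check H^{e+1}(K',K\cup L'),
 \]
 the last group vanishes because $\dim K'\leq e$. Hence the inclusion $(K,L)\to(K',L')$ induces
 a surjection onto $\check H^e(K,L)$. On the other hand, $(b,t)\mapsto(1-t)b\oplus ty$ is a
 homotopy of pairs from this inclusion to a constant mapping into $L'$. The induced homomorphism
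 is therefore zero, which is a contradiction.
\end{proof}

The following theorem requires no assumption on branching.

\begin{theorem}\label{thm:merge}
 Let $X$ be finite dimensional, let $\phi$ satisfy \textup{(R1)}, and let $\{x_n\}$ be a bounded
 sequence with $\phi(x_n)\to0$. Suppose that $\{d(x_n,a)\}$ converges for each $\U$ and each
 $a\in F_\U$. Then there exist an ultrafilter $\U$, a point $b\in F_\U$, and $t\in(0,1]$ such that
 $\{(1-t)b\oplus tx_n\}$ converges strongly in $X_\U$.
\end{theorem}

\begin{proof}
 Fix a free ultrafilter $\V$ on $\N$. The set $F_\V$ is nonempty, since it contains $(x_n)$.
 By Lemma~\ref{lem:dim}, among all ultrafilters on countable sets we can choose one, say $\U$ on
 $\Lambda$, for which $F_\U$ is nonempty and $\dim F_\U$ is maximal.

 Let $\U'$ be the ultrafilter on $\N\times\Lambda$ for which
 \[
  \lim_{\U'}r_{n,i}=\lim_{n\to\V}\,\lim_{i\to\U}r_{n,i}.
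 \]
 The families which do not depend on $n$ form an isometric copy of $X_\U$ in $X_{\U'}$, and
 $F_\U\subset F_{\U'}$. By maximality, $\dim F_\U=\dim F_{\U'}$. The family $(n,i)\mapsto x_n$
 defines a point $y\in F_{\U'}$, and the assumption gives
 \begin{equation}\label{eq:type}
  d(y,a)=\lim_{n\to\infty}d(x_n,a)\qquad(a\in F_\U).
 \end{equation}

 If $y\in F_\U$, then~\eqref{eq:type} shows that $x_n\to y$ in $X_\U$, and we take $b=y$ and $t=1$.
 Otherwise Lemma~\ref{lem:cone} provides $a,b\in F_\U$ and $t\in(0,1)$ with $a=(1-t)b\oplus ty$.
 Put $l=d(b,y)$. Then $d(a,b)=tl$, while $d(x_n,b)\to l$ and $d(x_n,a)\to(1-t)l$
 by~\eqref{eq:type}. It follows from~\eqref{eq:CAT} that
 \[
  \limsup_n d\bigl(a,(1-t)b\oplus tx_n\bigr)^2
  \leq(1-t)t^2l^2+t(1-t)^2l^2-t(1-t)l^2=0. \qedhere
 \]
\end{proof}

\begin{lemma}\label{lem:lift}
 Let $Z$ be an Hadamard space with disconnected branching and $\{z_n\}$ a bounded sequence in $Z$
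 with $d(z_n,z_{n+1})\to0$. If $\{(1-t)b\oplus tz_n\}$ converges strongly in $Z_\U$ for some
 $b\in Z_\U$ and $t\in(0,1]$, then $\{z_n\}$ converges strongly.
\end{lemma}

\begin{proof}
 Let $(b_i)$ represent $b$, and choose $R>0$ with $d(b_i,z_n)\leq R$ for all $i$ and $n$.
 Given $\eps>0$, take $\delta$ from the definition of disconnected branching. If $m$ is large, then
 \[
  d(z_j,z_{j+1})<\delta
  \quad\text{and}\quad
  d\bigl((1-t)b\oplus tz_j,(1-t)b\oplus tz_m\bigr)<\delta
 \]
 for all $j\geq m$. Let $n>m$. For a suitable $i$, the finitely many inequalities with
 $m\leq j\leq n$ remain true with $b_i$ in place of $b$. Hence $d(z_m,z_n)\leq\eps$, and
 $\{z_n\}$ is a Cauchy sequence.
\end{proof}

\begin{theorem}\label{thm:admissible}
 Let $X$ satisfy \textup{(S1)} or \textup{(S2)}. Then every sequence which is admissible for a
 residual $\phi$ converges strongly to a zero of $\phi$.
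\end{theorem}

\begin{proof}
 Let $\{x_n\}$ be admissible, and let $p$ be its $\Delta$-limit, so that $\phi(p)=0$. Under~(S1),
 the assertion follows from Lemma~\ref{lem:Delta}, Theorem~\ref{thm:merge}, and
 Lemma~\ref{lem:lift}.

 Assume~(S2), and suppose that $d(x_n,p)$ decreases to $r>0$. Choose $\rho\in(0,r)$ so small that
 $Y=\overline B_\rho(p)$ is a ball about the tip of the cone $Z\times C$. Let $x_n'=P_Yx_n$, which
 is the point of $[p,x_n]$ at distance $\rho$ from $p$. Then $d(x_n',x_{n+1}')\to0$, and
 $\phi(x_n')\to0$ by~(R1).

 We claim that $\{x_n'\}$ satisfies the assumptions of Theorem~\ref{thm:merge} in $Y$.
 Let $a=(a_i)$, where $a_i\in Y$ and $\lim_\U\phi(a_i)=0$. We have to show that $\{d(x_n',a)\}$
 converges, and we may assume that $s=d(p,a)$ is positive. Put $\theta_n=\lim_\U\angle_p(x_n,a_i)$.
 Since $Y$ is conical,
 \begin{equation}\label{eq:conical}
  d(x_n',a)^2=\rho^2+s^2-2\rho s\cos\theta_n .
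 \end{equation}
 For $0<u\leq s$, let $a^u$ be the point of $[p,a]$ at distance $u$ from $p$. It belongs to $F_\U$.
 By~\eqref{eq:cosine}, we have $d(x_n,a^u)\geq d(x_n,p)-u\cos\theta_n$. Passing through $x_n'$, we
 also have
 \begin{align*}
  d(x_n,a^u)&\leq d(x_n,p)-\rho+\sqrt{\rho^2+u^2-2\rho u\cos\theta_n}\\
  &\leq d(x_n,p)-u\cos\theta_n+\frac{u^2}{2\rho}.
 \end{align*}
 Both $\{d(x_n,a^u)\}$ and $\{d(x_n,p)\}$ converge by Lemma~\ref{lem:Delta}. Hence the upper and
 lower limits of $\cos\theta_n$ differ by at most $u/(2\rho)$. Letting $u\to0$, we see that
 $\{\cos\theta_n\}$ converges. The claim now follows from~\eqref{eq:conical}.

 We apply Theorem~\ref{thm:merge} in $Y$, and then Lemma~\ref{lem:lift} to the $Z$-coordinates.
 It follows that the $Z$-coordinates of $x_n'$ converge. Since $C$ is proper, some subsequence
 $\{x'_{n_j}\}$ converges to a point $q$. Then $\limsup_jd(x_{n_j},q)\leq r-\rho<r$, although $p$ is
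 the asymptotic center of $\{x_{n_j}\}$. This contradiction shows that $r=0$.
\end{proof}

\begin{remark}\label{rem:Fejer}
 It is not enough to know that a sequence with vanishing steps is $\Delta$-convergent and that its
 distance to the $\Delta$-limit does not increase. Let $\Gamma$ be the tree formed by rays
 $l_1,l_2,\dots$ with a common origin $o$, and let $X$ be the building $\Gamma\times\Gamma$.
 The unit quarter circles in $l_1\times l_1$, $l_2\times l_1$, $l_2\times l_2$, $l_3\times l_2,\dots$
 form a curve. A sequence which runs through this curve with steps tending to zero is
 $\Delta$-convergent to $(o,o)$ and stays at distance one from it.
\end{remark}

\section{Asymptotic behavior of Mann sequences}
\label{sec:Mann}

In Lemmas~\ref{lem:E}--\ref{lem:max}, $T\colon X\to X$ is either metrically nonspreading or
nonexpansive. Inequality~\eqref{eq:E} below is condition~(E) of Garc\'{\i}a-Falset, Llorens-Fuster,
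and Suzuki~\cite{GLS}. It is known for these mappings, and we include the short proof.

\begin{lemma}\label{lem:E}
 For all $x,y\in X$,
 \begin{equation}\label{eq:E}
  d(Tx,y)\leq d(x,y)+4d(y,Ty).
 \end{equation}
 The function $\phi_T(y)=d(y,Ty)$ is a residual.
\end{lemma}

\begin{proof}
 Inequality~\eqref{eq:E} is clear if $T$ is nonexpansive. Otherwise put $l=d(Tx,Ty)$, $s=d(x,y)$,
 and $r=d(y,Ty)$. By~\eqref{eq:mn}, we have $2l^2\leq(l+r)^2+(s+r)^2$, and hence
 \[
  (l-r)^2\leq s^2+2sr+3r^2\leq(s+2r)^2.
 \]
 Thus $l\leq s+3r$, which gives~\eqref{eq:E}.

 Let $w=(1-t)y\oplus tz$, where $\phi_T(y),\phi_T(z)\leq\delta$, and put $h=d(y,z)$.
 By~\eqref{eq:CAT} and~\eqref{eq:E},
 \[
  d(Tw,w)^2\leq(1-t)(th+4\delta)^2+t\bigl((1-t)h+4\delta\bigr)^2-t(1-t)h^2
  \leq4h\delta+16\delta^2 .
 \]
 This proves~(R1). If $\phi_T(y_n)\to0$ and $q$ is the asymptotic center of the bounded sequence
 $\{y_n\}$, then~\eqref{eq:E} gives $\limsup_nd(Tq,y_n)\leq\limsup_nd(q,y_n)$. Hence $Tq=q$,
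 which proves~(R2).
\end{proof}

We call a Mann sequence $\{x_n\}$ of $T$ \emph{regular} if $d(x_n,Tx_n)\to0$.

\begin{lemma}\label{lem:regular}
 Suppose that $\Fix(T)$ is nonempty. Then every regular Mann sequence of $T$ is admissible for
 $\phi_T$. A Mann sequence is regular in each of the following cases.
 \begin{enumerate}
  \item[(i)] $T$ is metrically nonspreading and $\alpha_n=1$ for all $n$;
  \item[(ii)] $\inf_n\alpha_n(1-\alpha_n)>0$;
  \item[(iii)] $T$ is nonexpansive and $\sum_n\alpha_n(1-\alpha_n)=\infty$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 By~\eqref{eq:E} and the convexity of balls, $d(x_{n+1},y)\leq d(x_n,y)+4\phi_T(y)$ for all $y\in X$.
 This gives~(A2) and, with $y\in\Fix(T)$, the boundedness of $\{x_n\}$. Since
 $d(x_n,x_{n+1})\leq\phi_T(x_n)$, regularity gives~(A1).

 Case~(i) is~\cite[Lemma~4.6]{Kohsaka}. The other two cases are standard. For $u\in\Fix(T)$,
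 inequalities~\eqref{eq:CAT} and~\eqref{eq:E} give
 \[
  \sum_n\alpha_n(1-\alpha_n)d(x_n,Tx_n)^2\leq d(x_1,u)^2,
 \]
 which settles~(ii). It also settles~(iii), because in that case
 \[
  d(x_{n+1},Tx_{n+1})\leq d(x_{n+1},Tx_n)+d(x_n,x_{n+1})=d(x_n,Tx_n). \qedhere
 \]
\end{proof}

The next lemma is a maximum principle for the double sequence $d(x_i,x_j)$. The idea of reading
\eqref{eq:mn} as a recursion in two indices appears in~\cite{Suzuki} and
\cite[Lemma~4.6]{Kohsaka}.

\begin{lemma}\label{lem:max}
 Let $\{x_n\}$ be a Mann sequence of $T$, and let $m\leq M$ and $n\leq N$. Suppose that
 $d(x_i,x_n)\leq\beta$, $d(x_m,x_j)\leq\beta$, $\phi_T(x_i)\leq\omega$, and $\phi_T(x_j)\leq\omega$
 whenever $m\leq i\leq M$ and $n\leq j\leq N$. Then $d(x_M,x_N)\leq\beta+\omega$.
\end{lemma}

\begin{proof}
 We show by induction on $i+j$ that, for $i$ and $j$ in these ranges, the four numbers
 \[
  d(x_i,x_j),\quad d(Tx_i,x_j),\quad d(x_i,Tx_j),\quad d(Tx_i,Tx_j)
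 \]
 are at most $\beta+\omega$. By the assumption on $T$, the fourth never exceeds the largest of the
 first three. If $i=m$ or $j=n$, then the bound on the first three follows from the triangle
 inequality. Let $i>m$ and $j>n$. Since $x_j\in[x_{j-1},Tx_{j-1}]$ and balls are convex, the induction
 hypothesis at $(i,j-1)$ bounds the first two numbers. In the same way, the hypothesis at $(i-1,j)$
 bounds the third.
\end{proof}

Theorem~\ref{thm:admissible} and Lemmas~\ref{lem:E} and~\ref{lem:regular} give the following result.

\begin{theorem}\label{thm:Mann}
 Let $X$ satisfy \textup{(S1)} or \textup{(S2)}, and let $T\colon X\to X$ be a metrically nonspreading
 or nonexpansive mapping with a fixed point. Then every regular Mann sequence of $T$ converges strongly
 to a fixed point of $T$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
 By Examples~\ref{expl:Euclidean} and~\ref{expl:Davis}, the space satisfies~(S1) or~(S2). The sequences
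 in Theorem~\ref{thm:Kohsaka} are regular by Lemma~\ref{lem:regular}. Hence Theorem~\ref{thm:Mann} applies.
\end{proof}

We turn to Theorem~\ref{thm:two}. Its counterexample uses the mechanism of~\cite{Baillon, GL, Hundal}:
a point is turned through an infinite angle in small steps whose squares are summable. The following
lemma converts such a sequence of projections into a proximal sequence.

\begin{lemma}\label{lem:sweep}
 Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $X$ with a common point. Let $z_0\in X$ and
 $z_k=P_{C_k}z_{k-1}$ for $k\in\N$. If $\{z_k\}$ does not converge strongly, then there is a Lipschitz convex
 function $f$ on $X$ with a minimizer such that $\{(\Prox_f)^nz_0\}$ does not converge strongly.
\end{lemma}

\begin{proof}
 Choose $\eps>0$ such that every tail of $\{z_k\}$ has diameter greater than $3\eps$. Starting from
 $\delta_1=1$, choose successively $N_k\in\N$ and $\delta_{k+1}>0$ with
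 \[
  N_k\delta_k\geq d(z_{k-1},z_k)
  \quad\text{and}\quad
  \delta_{k+1}\leq\min\{\delta_k/2,\ 2^{-k-1}\eps/N_k\}.
 \]
 Put $f=\sum_j\delta_jd(\,\cdot\,,C_j)$ and $f_k=\sum_{j\leq k}\delta_jd(\,\cdot\,,C_j)$. The function $f$ is
 Lipschitz, convex, and nonnegative, and it vanishes on $\bigcap_jC_j$. If $u=\Prox_{f_k}x$ and
 $v=\Prox_fx$, then adding two instances of~\eqref{eq:prox} gives
 $d(u,v)^2\leq(f-f_k)(u)-(f-f_k)(v)$. Therefore
 \begin{equation}\label{eq:perturb}
  d(\Prox_{f_k}x,\Prox_fx)\leq\sum_{j>k}\delta_j\leq2^{-k}\eps/N_k\qquad(x\in X).
 \end{equation}

 Let $x\in[z_{k-1},z_k]$. Then $d(x,C_k)=d(x,z_k)$, and so
 \[
  f_k(y)\geq\delta_k\max\{0,\,d(x,z_k)-d(x,y)\}\qquad(y\in X).
 \]
 Equality holds on $[x,z_k]$, since this segment lies in $C_j$ for all $j<k$. It follows that
 $\Prox_{f_k}$ moves $x$ toward $z_k$ by the distance $\min\{\delta_k,d(x,z_k)\}$. Thus
 $(\Prox_{f_k})^{N_k}z_{k-1}=z_k$.

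 Since $\Prox_f$ is nonexpansive,~\eqref{eq:perturb} gives
 $d((\Prox_f)^{N_k}z_{k-1},z_k)\leq2^{-k}\eps$, and then
 \[
  d\bigl((\Prox_f)^{N_1+\dots+N_k}z_0,z_k\bigr)\leq\eps
 \]
 for all $k$. Hence every tail of $\{(\Prox_f)^nz_0\}$ has diameter greater than $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
 Let $\kappa\in\{0,-1\}$ be the curvature of the cells. Condition~(i) implies~(ii), because $\Prox_f$ is
 metrically nonspreading and fixes the minimizers of $f$.

 We next show that~(ii) implies~(iii). Suppose that $P$ is a $\pi$-convex ray in $\Lk(p)$, and take $\rho$
 as in Lemma~\ref{lem:complex}. For $0\leq s\leq\rho$, write $(s,\theta)$ for the point at distance $s$ from
 $p$ in the direction $P(\theta)$. Put $\theta_k=\sum_{j=1}^k1/j$ and
 \[
  C_k=\{(s,\theta):0\leq s\leq\rho,\ \theta\geq\theta_k\}.
 \]
 Each $C_k$ is isometric to a closed ball about the tip of the $\kappa$-cone over a half-line, which is a
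 complete geodesic space. Hence $C_k$ is closed and convex in $X$, and it contains $p$. Starting from
 $z_0=(\rho,0)$, the successive projections are $z_k=(s_k,\theta_k)$, where $s_0=\rho$ and
 \[
  s_k=s_{k-1}\cos\frac1k\quad(\kappa=0),
  \qquad
  \tanh s_k=\tanh s_{k-1}\cos\frac1k\quad(\kappa=-1).
 \]
 Since $\prod_k\cos(1/k)>0$, the numbers $s_k$ decrease to some $s_\infty>0$. We have $\theta_k\to\infty$,
 and $d(z_k,z_l)\geq2s_\infty$ whenever $\theta_l-\theta_k\geq\pi$. Thus $\{z_k\}$ does not converge strongly,
 and~(ii) fails by Lemma~\ref{lem:sweep}.

 It remains to show that~(iii) implies~(i). Suppose that a sequence $\{x_n\}$ as in
 Theorem~\ref{thm:Kohsaka} is $\Delta$-convergent to $p$ and that $d(x_n,p)$ decreases to $r>0$.
 We construct a $\pi$-convex ray in $\Sigma=\Lk(p)$. This link is a $\CAT(1)$ metric graph with finitely many
 edge lengths. If $p$ is not a vertex of $X$, then $\Sigma$ consists of two vertices and a family of edges of
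 length $\pi$ between them.

 \emph{Step 1: the path of directions.}
 Take $\rho\in(0,r)$ as in Lemma~\ref{lem:complex}. Let $x_n'$ be the projection of $x_n$ onto
 $\overline B_\rho(p)$, and let $\xi_n\in\Sigma$ be its direction. Since $d(x_n',x_{n+1}')\to0$, we have
 $d_\Sigma(\xi_n,\xi_{n+1})\to0$. As at the end of the proof of Theorem~\ref{thm:admissible}, the sequence
 $\{x_n'\}$ has no convergent subsequence, and so neither has $\{\xi_n\}$. For large $n$, we join $\xi_n$ to
 $\xi_{n+1}$ by a shortest path. This yields a continuous path $\xi$ with $\xi(n)=\xi_n$ which eventually stays
 outside any given finite subgraph.

 \emph{Step 2: constants.}
 Choose $\eps\in(0,\pi/3)$ such that every edge has length at least $3\eps$, and every edge path of length less
 than $\pi$ has length at most $\pi-3\eps$. There exists $c>0$ such that two points at distance $\rho$ from $p$
 which subtend an angle at most $\pi-\eps/2$ at $p$ are at distance at most $2\rho-c$. For $n_1\in\N$, put
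 \[
  \eta=\sup_{n\geq n_1}d_\Sigma(\xi_n,\xi_{n+1})
  \quad\text{and}\quad
  \omega=\sup_{n\geq n_1}d(x_n,Tx_n).
 \]
 Since $\{x_n\}$ is regular, we can fix $n_1$ so large that $\eta\leq\eps/4$ and
 \begin{equation}\label{eq:n1}
  2d(x_{n_1},p)-c+\omega<2r\cos\eta .
 \end{equation}

 \emph{Step 3: erasing loops.}
 Let $u_0$ be a vertex which $\xi$ visits after time $n_1$. After its last visit to $u_0$, the path stays in one
 edge until it reaches the other endpoint $u_1$. After its last visit to $u_1$, it stays in one edge until it
 reaches a vertex $u_2$, and so on. The vertices $u_0,u_1,\dots$ are distinct. In particular, $p$ is a vertex of
 $X$. Let $P\colon[0,\infty)\to\Sigma$ be the unit speed parametrization of the resulting edge path.

 By construction, if $P([s',s''])$ lies in one edge, then there is a time interval after $n_1$ during which
 $\xi$ runs from $P(s')$ to $P(s'')$ without leaving $P([s',s''])$. Rounding its endpoints down, we obtain integers
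 $M\geq m\geq n_1$ such that
 \begin{equation}\label{eq:follow}
  \begin{gathered}
  d_\Sigma(\xi_m,P(s'))\leq\eta,\qquad d_\Sigma(\xi_M,P(s''))\leq\eta,\\
  d_\Sigma\bigl(\xi_i,P([s',s''])\bigr)\leq\eta\quad(m\leq i\leq M).
  \end{gathered}
 \end{equation}

 \emph{Step 4: there are no shortcuts.}
 Suppose that $P$ is not a $\pi$-convex ray. Then two of its points are joined by a shortest path of length less
 than $\pi$ which is not contained in $P$. This path contains an arc $Q$ whose endpoints are vertices $P(s_0)$ and
 $P(t_0)$ and whose interior is disjoint from $P$. The length $l$ of $Q$ is at most $\pi-3\eps$.

 For $s,t\geq0$, consider the path which runs backward along $P$ from $P(s_0+s)$ to $P(s_0)$, then along $Q$, and
 then forward along $P$ to $P(t_0+t)$. It is a local geodesic. In a $\CAT(1)$ space, local geodesics of length at
 most $\pi$ are geodesics~\cite[Proposition~II.1.4]{BH}. Therefore
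 \begin{equation}\label{eq:shortcut}
  d_\Sigma\bigl(P(s_0+s),P(t_0+t)\bigr)=s+l+t\qquad\text{whenever } s+l+t\leq\pi .
 \end{equation}

 Take $s\in\{\eps,2\eps\}$ and $t=\pi-l-s$, so that $t\geq\eps$. The arc $P([s_0+s-\eps,s_0+s])$ lies in one edge.
 The two possible arcs $P([t_0+t-\eps,t_0+t])$ are adjacent, and their union contains at most one vertex. Hence we
 can choose $s$ so that this second arc also lies in one edge. Let $m\leq M$ and $n\leq N$ be the integers which
 \eqref{eq:follow} provides for the two arcs. By~\eqref{eq:shortcut},
 \[
  d_\Sigma(\xi_M,\xi_N)\geq\pi-2\eta,
 \]
 whereas $d_\Sigma(\xi_i,\xi_n)$ and $d_\Sigma(\xi_m,\xi_j)$ are at most $\pi-\eps+2\eta\leq\pi-\eps/2$ for
 $m\leq i\leq M$ and $n\leq j\leq N$.

 The first estimate and~\eqref{eq:cosine} give $d(x_M,x_N)\geq2r\cos\eta$. The second estimate and the choice of $c$
 show that $d(x_i,x_n)$ and $d(x_m,x_j)$ are at most $2d(x_{n_1},p)-c$. Lemma~\ref{lem:max} now yields
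 \[
  2r\cos\eta\leq2d(x_{n_1},p)-c+\omega,
 \]
 which contradicts~\eqref{eq:n1}. Hence $P$ is a $\pi$-convex ray, and~(iii) fails.
\end{proof}

\begin{corollary}\label{cor:square}
 Let $X$ be a $\CAT(0)$ square complex. Then the convergence in Theorem~\ref{thm:Kohsaka} is always strong if and
 only if no vertex link of $X$ contains an infinite induced path.
\end{corollary}

\begin{proof}
 The links are simple graphs with edges of length $\pi/2$. Apart from an initial segment, a $\pi$-convex ray is an
 injective edge path. As in Step~4, such a path fails to be $\pi$-convex exactly when two of its vertices are joined
 by an edge path outside it of length less than $\pi$, that is, by a single edge.
\end{proof}

\begin{remark}
 Glue unit squares $Q_1,Q_2,\dots$ around a common vertex so that $Q_k$ and $Q_{k+1}$ share an edge. The link of
 that vertex is a half-line. Hence the proximal point algorithm can fail to converge strongly in a bounded two
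 dimensional Hadamard space. Using congruent hyperbolic polygons, we obtain a $\CAT(-1)$ example.
\end{remark}

\section{Applications to monotone operators and convex functions}
\label{sec:app}

We use monotone operators $A\colon X\to2^{X^*}$, the range condition, and the resolvent $J_A$ in the sense
of~\cite[Section~6]{Kohsaka}. All we need is that, under the range condition, $J_A$ is a firmly metrically
nonspreading self-mapping of $X$ with $\Fix(J_A)=A^{-1}(0)$; see~\cite{KR} and~\cite[Lemma~6.1]{Kohsaka}.
Theorem~\ref{thm:Mann} therefore gives the following strong form of the convergence statements
in~\cite[Corollaries~6.2 and~6.3]{Kohsaka}.

\begin{corollary}
 Let $X$ satisfy \textup{(S1)} or \textup{(S2)}, and let $A$ be a monotone operator on $X$ which satisfies the range
 condition and has a zero. Then $\{(J_A)^nx\}$ converges strongly to a zero of $A$ for each $x\in X$. The same holds
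 for every Mann sequence of $J_A$ with $\sum_n\alpha_n(1-\alpha_n)=\infty$.
\end{corollary}

For a proper lower semicontinuous convex function $f$, let $\{S_t\}_{t\geq0}$ be its gradient flow. This is a
semigroup on the closure of the domain of $f$, and
\begin{equation}\label{eq:flow}
 d(S_tx,y)^2\leq d(x,y)^2+2t\bigl(f(y)-f(S_tx)\bigr)
\end{equation}
for all $t>0$ and $y\in X$; see~\cite[Section~5.1]{Bacak14}. In general Hadamard spaces, the next result holds with
$\Delta$-convergence in place of strong convergence~\cite{Bacak13}.

\begin{corollary}
 Let $X$ satisfy \textup{(S1)} or \textup{(S2)}, and let $f$ be a proper lower semicontinuous convex function on $X$
 with a minimizer. Then the following hold.
 \begin{enumerate}
  \item[(i)] If $\lambda_n>0$, $\sum_n\lambda_n=\infty$, and $x_{n+1}=\Prox_{\lambda_nf}x_n$, then $\{x_n\}$ converges
  strongly to a minimizer of $f$;
  \item[(ii)] for each $x$ in the closure of the domain of $f$, the curve $S_tx$ converges strongly to a minimizer of
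  $f$ as $t\to\infty$.
 \end{enumerate}
\end{corollary}

\begin{proof}
 Put $\phi=f-\min f$, and let $u$ be a minimizer. Convexity gives~(R1). If a tail of a bounded sequence lies in a
 closed convex set, then so does its asymptotic center, since the projection onto that set does not increase distances
 to the tail. Applying this to the sublevel sets of $\phi$, we obtain~(R2).

 In case~(i), inequality~\eqref{eq:prox} reads
 \[
  d(x_{n+1},y)^2+d(x_{n+1},x_n)^2+2\lambda_n\phi(x_{n+1})\leq d(x_n,y)^2+2\lambda_n\phi(y).
 \]
 This gives~(A2). Taking $y=x_n$, we see that $\{\phi(x_n)\}$ is nonincreasing. Taking $y=u$, we see that $\{x_n\}$ is
 bounded and that $\sum_nd(x_{n+1},x_n)^2$ and $\sum_n\lambda_n\phi(x_{n+1})$ are finite. Hence~(A1) holds, and
 Theorem~\ref{thm:admissible} applies.

 In case~(ii), put $x_n=S_nx$. By~\eqref{eq:flow}, this sequence is bounded and satisfies~(A2). Moreover,
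 $\phi(x_n)\leq d(x,u)^2/(2n)$, and $d(S_tx_n,x_n)^2\leq2\phi(x_n)$ for $0\leq t\leq1$. Hence $\{x_n\}$ is admissible.
 It converges strongly by Theorem~\ref{thm:admissible}, and the whole curve has the same limit.
\end{proof}

\begin{corollary}
 Let $X$ satisfy \textup{(S1)} or \textup{(S2)}, and let $T_0,\dots,T_{N-1}$ be firmly metrically nonspreading
 self-mappings of $X$ with a common fixed point. If $x_{n+1}=T_{n\bmod N}\,x_n$, then $\{x_n\}$ converges strongly to a
 common fixed point. In particular, cyclic projections onto finitely many closed convex sets with a common point
 converge strongly.
\end{corollary}

\begin{proof}
 By Lemma~\ref{lem:E}, the function $\phi=\max_i\phi_{T_i}$ is a residual, and~(A2) holds. For a common fixed point $u$,
 the defining inequality gives
 \[
  d(x_{n+1},u)^2+d(x_{n+1},x_n)^2\leq d(x_n,u)^2 .
 \]
 Thus $\{x_n\}$ is bounded and $d(x_n,x_{n+1})\to0$. Given $i$ and $n$, take $m\equiv i\pmod N$ with $n\leq m<n+N$.
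 Since $T_i$ is nonexpansive, $d(x_n,T_ix_n)\leq2d(x_n,x_m)+d(x_m,x_{m+1})$. Hence $\phi(x_n)\to0$, and
 Theorem~\ref{thm:admissible} applies.
\end{proof}

Our last result gives information even for locally finite buildings. The rates of metastability for Fej\'er monotone
sequences in~\cite{KLN} depend on a modulus of total boundedness, and hence on the thickness of the building and on the
initial distance. The following bound is not explicit, but it depends on neither.

\begin{corollary}
 Let $W$ be a finite reflection group on $\R^k$, let $\eps>0$, and let $g\colon\N\to\N$. Then there exists $N\in\N$ with
 the following property. If $T$ is a firmly metrically nonspreading self-mapping of a Euclidean building $X$ of type
 $(\R^k,W)$, $u\in\Fix(T)$, and $x\in X$, then there exists $n\leq N$ such that
 \[
  d(T^jx,T^nx)\leq\eps\,d(x,u)\qquad(n\leq j\leq n+g(n)).
 \]
\end{corollary}

\begin{proof}
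 Otherwise there is a counterexample $(X_N,T_N,u_N,x_N)$ for each $N$. After rescaling, we may assume that
 $d(x_N,u_N)=1$. The ultralimit of the pointed spaces $(X_N,u_N)$ along a free ultrafilter is a Euclidean building of the
 same type~\cite[Theorem~5.1.1]{KL}. The mappings $T_N$ are nonexpansive and fix the base points, so they induce a firmly
 metrically nonspreading mapping $T$ of this ultralimit with a fixed point. For $x=(x_N)$ and every $n$, we have
 $\max_{n\leq j\leq n+g(n)}d(T^jx,T^nx)\geq\eps$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALL}
D.~Ariza-Ruiz, L.~Leu\c{s}tean, and G.~L\'opez-Acedo,
\emph{Firmly nonexpansive mappings in classes of geodesic spaces},
Trans. Amer. Math. Soc. \textbf{366} (2014), 4299--4322.

\bibitem{Bacak13}
M.~Ba\v{c}\'ak, \emph{The proximal point algorithm in metric spaces},
Israel J. Math. \textbf{194} (2013), 689--701.

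\bibitem{Bacak14}
M.~Ba\v{c}\'ak, \emph{Convex analysis and optimization in Hadamard spaces},
De Gruyter, Berlin, 2014.

\bibitem{BSS}
M.~Ba\v{c}\'ak, I.~Searston, and B.~Sims,
\emph{Alternating projections in $\CAT(0)$ spaces},
J. Math. Anal. Appl. \textbf{385} (2012), 599--607.

\bibitem{Baillon}
J.-B.~Baillon,
\emph{Un exemple concernant le comportement asymptotique de la solution du
probl\`eme $du/dt+\partial\varphi(u)\ni0$},
J. Funct. Anal. \textbf{28} (1978), 369--376.

\bibitem{BKS}
M.~Bestvina, B.~Kleiner, and M.~Sageev,
\emph{Quasiflats in $\CAT(0)$ $2$-complexes},
Algebr. Geom. Topol. \textbf{16} (2016), 2663--2676.

\bibitem{BH}
M.~R.~Bridson and A.~Haefliger,
\emph{Metric spaces of non-positive curvature}, Springer, Berlin, 1999.

\bibitem{CL}
P.-E.~Caprace and A.~Lytchak,
\emph{At infinity of finite-dimensional $\CAT(0)$ spaces},
Math. Ann. \textbf{346} (2010), 1--21.

\bibitem{CK}
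P.~Chaipunya and F.~Kohsaka,
\emph{The proximal point method and its two variants for monotone vector fields
in Hadamard spaces}, arXiv:2605.01354.

\bibitem{ChL}
R.~Charney and A.~Lytchak,
\emph{Metric characterizations of spherical and Euclidean buildings},
Geom. Topol. \textbf{5} (2001), 521--550.

\bibitem{Davis}
M.~W.~Davis, \emph{The geometry and topology of Coxeter groups},
Princeton University Press, Princeton, 2008.

\bibitem{GLS}
J.~Garc\'{\i}a-Falset, E.~Llorens-Fuster, and T.~Suzuki,
\emph{Fixed point theory for a class of generalized nonexpansive mappings},
J. Math. Anal. Appl. \textbf{375} (2011), 185--195.

\bibitem{GL}
A.~Genel and J.~Lindenstrauss, \emph{An example concerning fixed points},
Israel J. Math. \textbf{22} (1975), 81--86.

\bibitem{Guler}
O.~G\"uler,
\emph{On the convergence of the proximal point algorithm for convex minimization},
SIAM J. Control Optim. \textbf{29} (1991), 403--419.

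\bibitem{HH}
M.~Hamada and H.~Hirai,
\emph{Computing the nc-rank via discrete convex optimization on $\CAT(0)$ spaces},
SIAM J. Appl. Algebra Geom. \textbf{5} (2021), 455--478.

\bibitem{Hundal}
H.~S.~Hundal, \emph{An alternating projection that does not converge in norm},
Nonlinear Anal. \textbf{57} (2004), 35--61.

\bibitem{HW}
W.~Hurewicz and H.~Wallman, \emph{Dimension theory},
Princeton University Press, Princeton, 1941.

\bibitem{KR}
H.~Khatibzadeh and S.~Ranjbar,
\emph{Monotone operators and the proximal point algorithm in complete $\CAT(0)$
metric spaces}, J. Aust. Math. Soc. \textbf{103} (2017), 70--90.

\bibitem{Kleiner}
B.~Kleiner,
\emph{The local structure of length spaces with curvature bounded above},
Math. Z. \textbf{231} (1999), 409--456.

\bibitem{KL}
B.~Kleiner and B.~Leeb,
\emph{Rigidity of quasi-isometries for symmetric spaces and Euclidean buildings},
Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{86} (1997), 115--197.

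\bibitem{KLN}
U.~Kohlenbach, L.~Leu\c{s}tean, and A.~Nicolae,
\emph{Quantitative results on Fej\'er monotone sequences},
Commun. Contemp. Math. \textbf{20} (2018), 1750015.

\bibitem{Kohsaka}
F.~Kohsaka,
\emph{Fixed points of metrically nonspreading mappings in Hadamard spaces},
arXiv:1811.12698.

\bibitem{LNS}
L.~Leu\c{s}tean, A.~Nicolae, and A.~Sipo\c{s},
\emph{An abstract proximal point algorithm},
J. Global Optim. \textbf{72} (2018), 553--577.

\bibitem{Maurey}
B.~Maurey,
\emph{Points fixes des contractions de certains faiblement compacts de $L^1$},
S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp.~VIII,
\'Ecole Polytechnique, Palaiseau, 1981.

\bibitem{Parreau}
A.~Parreau,
\emph{Immeubles affines: construction par les normes et \'etude des isom\'etries},
Contemp. Math. \textbf{262} (2000), 263--302.

\bibitem{Sipos}
A.~Sipo\c{s},
\emph{Abstract strongly convergent variants of the proximal point algorithm},
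arXiv:2108.13994.

\bibitem{Spanier}
E.~H.~Spanier, \emph{Algebraic topology}, McGraw-Hill, New York, 1966.

\bibitem{Suzuki}
T.~Suzuki,
\emph{Fixed point theorems for a new nonlinear mapping similar to a nonspreading
mapping}, Fixed Point Theory Appl. (2014), 2014:47.

\end{thebibliography}
\end{document}
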